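# The Ceiling of Sparse Code Shrinkage: Dictionary-Free Lower Bounds for Denoising Mixtures of Independent Components

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse code shrinkage uses the nongaussianity of data to remove more noise than the Wiener filter does. We bound how large this advantage can be for any denoiser, when the data is a linear mixture of independent components, the noise is white and gaussian, and the criterion is mean-square error. For symmetric components, we prove that a one-dimensional weighted Cramér–Rao bound carries over, with no loss in the constant, to every dimension and every mixing matrix, including ill-conditioned and overcomplete ones. Without symmetry, it carries over with a factor 4/5. If the component densities are symmetric, log-concave and strongly supergaussian, it follows that no denoiser improves on the Wiener filter by more than 2/27, or about 7.4%. Laplace components with orthogonal mixing attain more than 5.1%, and the classical Bayesian Cramér–Rao bound allows them 50%. For the heavy-tailed density model of sparse code shrinkage, we find the exact asymptotics of the best possible error ratio in the limit of strong sparsity. In that limit, orthogonal mixing with soft thresholding is optimal.

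## 1 Introduction

The generative model behind sparse coding and independent component analysis writes an $n$-dimensional signal as a linear combination of $m$ independent components. With additive noise, the model is

$$\mathbf{x}=\mathbf{A}\mathbf{s}=\sum_{i=1}^m s_i\mathbf{a}_i,\qquad \tilde{\mathbf{x}}=\mathbf{x}+\boldsymbol{\nu}. \tag{1}$$

Here $s_i$ has zero mean and variance $v_i\in(0,\infty)$, and $\boldsymbol\nu$ is independent gaussian noise of covariance $\sigma^2\mathbf I$. The dictionary $\mathbf A$ is any $n\times m$ matrix with nonzero columns $\mathbf a_i$.

Denote by MMSE the minimum of $E\{\|\mathbf x-\hat{\mathbf x}(\tilde{\mathbf x})\|^2\}$ over all estimators. The best linear estimator is the Wiener filter. Its error depends only on the covariance $\mathbf C=\sum_i v_i\mathbf a_i\mathbf a_i^T$:

$$\mathrm{LMSE}=L(\mathbf C),\qquad L(\mathbf C)=\sigma^2\operatorname{tr}[\mathbf C(\mathbf C+\sigma^2\mathbf I)^{-1}]. \tag{2}$$

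The largest relative improvement that nonlinear processing can give is thus

$$R=1-\frac{\mathrm{MMSE}}{\mathrm{LMSE}}. \tag{3}$$

Hyvärinen (1999) used an index of this form to evaluate sparse code shrinkage. For a scalar of unit variance and weak noise, he showed that maximum likelihood shrinkage gains about $(I_F-1)\sigma^2$, where $I_F$ is the Fisher information. A Laplace variable has $I_F=2$, yet its simulated gain peaked at only about 2%.

His method has three restrictions: the transformation is orthogonal, the components are processed separately, and the estimate is a posterior mode. One might hope that a nonorthogonal or overcomplete dictionary, as in (Lewicki and Olshausen, 1998), combined with exact multivariate inference, would give a much larger gain.

In this paper, we prove that the gain has a ceiling which is set by the *one-dimensional* distributions of the components. It does not depend on $\mathbf A$, $n$, $m$ or $\sigma$. The main idea is to compare (1) with an artificial problem in which each component is either zero or gaussian, and an oracle reveals which components are active. The true components need not be gaussian mixtures for the comparison to hold.

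Section 2 recalls the scalar bound that we use, and Section 3 extends it to arbitrary dictionaries. Section 4 evaluates the ceiling for both density models of sparse code shrinkage. Section 5 treats related work and limitations, and Section 6 concludes. The proofs are in the Appendix.

## 2 Weighted Bounds in One Dimension

### 2.1 Weights

Let $s$ have zero mean and variance $v$. We call $w$ a *weight* for $s$, with *weighted score* $h$, if $w(s)$ and $h(s)$ are square integrable and

$$E\{h(s)F(s)\}=E\{w(s)F'(s)\} \tag{4}$$

for every $F$ with a bounded continuous derivative. If $s$ has a density $p$ and integration by parts is permitted, this says that $h=-(wp)'/p$. Taking $F(s)=1$ and $F(s)=s$, and then using the Cauchy–Schwarz inequality, we obtain

$$E\{h\}=0,\qquad E\{sh\}=E\{w\},\qquad E\{w\}^2\le v\,E\{h^2\}. \tag{5}$$

Throughout, we assume that each component has a weight with $E\{w\}>0$. This is a mild condition. For example, if $p$ is bounded away from zero on some interval, we can let $wp$ be a smooth bump in that interval.

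**Example 1** If $p=e^{-f}$ has finite Fisher information, then $w=1$ is a weight, with $h=f'$ and $E\{h^2\}=I_F$.

**Example 2** A weight with $h(s)=s$ is called a Stein kernel, and is denoted by $\tau$. For a positive density, it is given by

$$\tau(x)=\frac1{p(x)}\int_x^\infty up(u)\,du, \tag{6}$$

provided that this is square integrable. The Laplace density $e^{-|x|}/2$ has $\tau(x)=1+|x|$.

### 2.2 The scalar bound

For $t>0$, define

$$B_s(t)=\sup_{w}\big[2E\{w\}-tE\{w^2\}-E\{h^2\}\big]=\sup_{w\ne0}\frac{E\{w\}^2}{E\{h^2\}+tE\{w^2\}}. \tag{7}$$

The two forms agree because weights can be rescaled. It is classical that $B_s(t)$ is a lower bound on the error of estimating $s$ in gaussian noise of variance $1/t$ (Borovkov and Sakhanenko, 1980; Bobrovsky et al., 1987). It is the dual form of the optimal-bias bound of Young and Westerberg (1971).

Dividing by the linear error $v/(1+tv)$, we put

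$$c_s(t)=\frac{1+tv}{v}B_s(t),\qquad c(s)=\inf_{t>0}c_s(t). \tag{8}$$

The number $c(s)$ is invariant to scaling of $s$. It is positive, since any single weight gives

$$c(s)\ge\min\left(\frac{E\{w\}^2}{vE\{h^2\}},\ \frac{E\{w\}^2}{E\{w^2\}}\right). \tag{9}$$

If $s$ is symmetric, the supremum in (7) may be restricted to even $w$ and odd $h$. Indeed, the pair $(w(-x),-h(-x))$ also satisfies (4), and averaging it with $(w,h)$ cannot decrease the concave expression in brackets.

## 3 Extension to Arbitrary Dictionaries

### 3.1 Comparison with an oracle

For each component in (1), choose a weight $w_i$ with $E\{w_i\}>0$, and define

$$\pi_i=\frac{E\{w_i\}^2}{E\{w_i^2\}},\qquad V_i=\frac{E\{w_i^2\}}{E\{h_i^2\}},\qquad \eta_i=\frac{E\{w_ih_i\}}{\sqrt{E\{w_i^2\}E\{h_i^2\}}}. \tag{10}$$

Then $0<\pi_i\le1$ and $|\eta_i|\le1$. Let $S$ be a random subset of $\{1,\dots,m\}$ that contains each $i$ independently with probability $\pi_i$, and put

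$$\mathbf C_S=\sum_{i\in S}V_i\mathbf a_i\mathbf a_i^T.$$

Suppose that the components in $S$ were gaussian with variances $V_i$, the others were zero, and $S$ were revealed. The optimal error would then be $E\{L(\mathbf C_S)\}$. The following theorem, proven in Appendix A, compares the real problem with this one.

**Theorem 1** *In the model (1), let $\eta=\max_i|\eta_i|$. For every $\mathbf A$ and $\sigma>0$,*

$$\mathrm{MMSE}\ \ge\ \frac{E\{L(\mathbf C_S)\}}{1+\eta^2/4}. \tag{11}$$

For symmetric components with even weights and odd weighted scores, $\eta=0$. The real problem is then at least as hard as the oracle problem.

### 3.2 Reduction to the scalar bound

Define

$$\gamma_i=\mathbf a_i^T\Big(\sigma^2\mathbf I+\sum_{j\ne i}v_j\mathbf a_j\mathbf a_j^T\Big)^{-1}\mathbf a_i,\qquad \ell_i=\frac{v_i\gamma_i}{1+v_i\gamma_i}. \tag{12}$$

Thus $1/\gamma_i$ is the variance of the noise and interference that the best linear filter for $s_i$ has to face. We call $\ell_i\in(0,1)$ the leverage of the component. The main result, proven in Appendix B, is as follows.

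**Theorem 2** *In the model (1), $\mathrm{LMSE}=\sigma^2\sum_i\ell_i$. If the components are symmetric, then for every $\mathbf A$ and $\sigma>0$,*

$$\mathrm{MMSE}\ \ge\ \sigma^2\sum_{i=1}^m\ell_i\,c_{s_i}(\gamma_i)\ \ge\ \Big(\min_i c(s_i)\Big)\,\mathrm{LMSE}. \tag{13}$$

*Without symmetry, both lower bounds hold after multiplication by $4/5$.*

The theorem requires no log-concavity, no moments beyond the second, and no incoherence or randomness of the dictionary.

The two examples show what limits the gain at different noise levels. The weight $w=1$ gives

$$c_{s_i}(\gamma_i)\ge\frac1{1+(v_iI_F(s_i)-1)(1-\ell_i)},$$

which agrees with the small-noise analysis of sparse code shrinkage. The weight $w=\tau_i$ gives

$$c_{s_i}(\gamma_i)\ge\frac1{1+D_i\ell_i},\qquad D_i=\frac{E\{\tau_i^2\}}{v_i^2}-1 .$$

The quantity $D_i$, the squared Stein discrepancy, is another measure of nongaussianity. It limits the gain at all noise levels:

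**Corollary 1** *If the components are symmetric and have Stein kernels with $D_i\le D$, then*

$$\frac{\mathrm{MMSE}}{\mathrm{LMSE}}\ \ge\ \frac1{1+D\max_i\ell_i}\ \ge\ \frac1{1+D}. \tag{14}$$

*For every $D\ge 0$, the constant $1/(1+D)$ is the best possible.*

Note that $\sum_i\ell_i\le n$ by (2). A dictionary with equal leverages therefore has $R\le Dn/m$, and the advantage of nonlinear denoising vanishes as it becomes more overcomplete.

## 4 Ceilings for Sparse Densities

### 4.1 Sparse densities with a convex penalty

Call a density $p=e^{-f}$ on the real line *convex sparse* if $f$ is finite, even and convex, and $f(\sqrt r)$ is concave in $r\ge0$. Convexity is the assumption under which the shrinkage function of sparse code shrinkage is derived. The concavity condition is the usual definition of strong supergaussianity (Palmer et al., 2006), and it means that $f'(x)/x$ is nonincreasing for $x>0$.

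This class contains the first density model of (Hyvärinen, 1999),

$$p(s)\propto\exp(-as^2/2-b|s|).$$

It also contains the Laplace, logistic, hyperbolic secant and Huber densities, and the generalized gaussian densities with exponent in $[1,2]$.

The Laplace density minimizes the scalar bound in this class, at every noise level simultaneously. This is proven in Appendix C.

**Theorem 3** *Let $s$ have a convex sparse density of variance 2, and write $t=k(k+1)$ with $k>0$. Then*

$$B_s(t)\ge\frac{k+2}{(k+1)^3},\qquad\text{that is,}\qquad c_s(t)\ge1-\frac{k}{2(k+1)^3}. \tag{15}$$

*Equality holds for the Laplace density.*

The maximum of $k/(2(k+1)^3)$ is $2/27$, attained at $k=1/2$. Theorem 2 and the explicit estimator in Appendix D now give the following.

**Corollary 2** *If all components in (1) have convex sparse densities, not necessarily the same, then*

$$R\le\frac{2}{27}<0.0741 \tag{16}$$

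*for every dimension, dictionary and noise level. For Laplace components of variance 2, orthogonal $\mathbf A$ and $\sigma=1$, a componentwise estimator attains a gain larger than $0.051$.*

Thus the supremum of $R$ over all these models lies between 5.1% and 7.41%. Dropping orthogonality can raise it by at most about 2.3 percentage points.

There is also a consequence for each fixed dictionary. The Wiener filter is itself a componentwise shrinkage in an orthogonal basis, namely the principal component basis. So for convex sparse components, the best orthogonal componentwise denoiser always has an error of at most $27/25=1.08$ times the optimum.

### 4.2 Strongly sparse densities

The second density model of (Hyvärinen, 1999) is, up to scale,

$$p(s)=\frac{\alpha+2}{2}(1+|s|)^{-(\alpha+3)},\qquad\alpha>0. \tag{17}$$

It is not log-concave, and large gains are possible when $\alpha$ is small. In this limit, Theorem 2 is exact, including the leading constant (see Appendix E).

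**Theorem 4** *Let $r(\alpha)$ be the infimum of $\mathrm{MMSE}/\mathrm{LMSE}$ over all $n$, $m$, $\mathbf A$ and $\sigma$, when the components have the density (17). As $\alpha\to0$,*

$$r(\alpha)=(1+o(1))\,\frac\alpha2\log\frac1\alpha. \tag{18}$$

*This ratio is attained asymptotically by orthogonal $\mathbf A$ and componentwise soft thresholding, at a suitable noise level.*

## 5 Discussion

### 5.1 Comparison with other lower bounds

The Bayesian Cramér–Rao bound (Van Trees, 1968) is the case $w_i=1$ of Theorem 1. It gives $\mathrm{MMSE}/\mathrm{LMSE}\ge1/(vI_F)$ for identically distributed components. This is $1/2$ for the Laplace density, against $25/27$ here. For (17) it is asymptotically $\alpha/9$, which has the wrong order.

Matrix-valued weights were introduced into such bounds by Bobrovsky et al. (1987) and Gill and Levit (1995), and our proof belongs to their framework. The difficulty lies in choosing a weight that can be evaluated. The multivariate optimal-bias bound of Ben-Haim and Eldar (2009a), for instance, requires solving a system of partial differential equations. What is new in Theorem 1 is an explicit weight, a multilinear interpolation of $2^m$ gaussian posterior covariances, for which the bound can be computed for any dictionary.

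Aras et al. (2019) gave bounds for log-concave priors that avoid the prior Fisher information. In one dimension, their constant is about 0.54.

For *white* data, more was known:

- The noise can be moved onto the components, and the Fisher information inequality (Zamir, 1998) then reduces the problem to the scalar one.
- A bound in terms of the Stein discrepancy follows from (Ledoux et al., 2015).
- For general log-concave data, a comparison up to a universal constant follows from the slicing theorem (Klartag and Lehec, 2025).

Whitening does not reduce our problem to this case, because it changes both the noise and the error criterion.

For nonwhite data, one can combine the entropy power inequality of Zamir and Feder (1993) with the relation between mutual information and MMSE (Guo et al., 2005). This gives the ratio $\sup_{T>1}\log(NT)/(T-1)$, where $N$ is the entropy power of a standardized component. For the Laplace density, the value is about 0.55.

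### 5.2 Connection to sparse estimation

Support oracles are a standard benchmark for exactly sparse signals; see, e.g., (Ben-Haim and Eldar, 2009b). In Theorem 1, the components may have smooth densities, and the support exists only in the comparison problem.

Gribonval et al. (2012) showed that Laplace vectors are poorly compressible, in the setting of large gaussian random measurement matrices. Corollary 2 is in the same spirit, but it concerns denoising, and it covers every estimator and every finite matrix.

### 5.3 Limitations

We have not determined the exact supremum in Corollary 2. In particular, we do not know whether orthogonal mixing always maximizes $R$. The bounds concern the unweighted error in $\mathbf x$, and say nothing about perceptual quality. They also assume that the data follows (1). Large gains observed on real data thus indicate that its components are dependent or lie outside the convex sparse class.

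## 6 Conclusion

For mixtures of independent components in white gaussian noise, a one-dimensional quantity limits the gain of any denoiser over the Wiener filter. For convex sparse components, the limit is 2/27, and orthogonal componentwise processing already reaches more than two thirds of it. For the strongly sparse model (17), orthogonal mixing with soft thresholding attains the best error ratio asymptotically as $\alpha\to0$.

## A Proof of Theorem 1

Replacing $\mathbf A$ by $\mathbf A/\sigma$, we may assume $\sigma=1$. Put $\mathbf Q=\mathbf A^T\mathbf A$. Multiplying a weight by a positive constant does not change (10), so we normalize

$$E\{w_i\}=E\{w_i^2\}=\pi_i .$$

Then

$$E\{w_i(1-w_i)\}=0,\qquad E\{(1-w_i)^2\}=1-\pi_i,\qquad E\{h_i^2\}=\pi_i/V_i. \tag{19}$$

*The test vector.* For a subset $S$, let $P_S$ be its probability, and define

$$\chi_S=\prod_{i\in S}w_i(s_i)\prod_{i\notin S}(1-w_i(s_i)).$$

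By independence and (19), $E\{\chi_S\}=E\{\chi_S^2\}=P_S$, and $E\{\chi_S\chi_{S'}\}=0$ for $S\ne S'$.

Let $\boldsymbol\zeta_S$ be the vector whose $i$-th entry, for $i\in S$, is $\chi_S$ with the factor $w_i$ replaced by $h_i$. Its other entries are zero. Let $\mathbf V_S=\operatorname{diag}(V_i)_{i\in S}$, and let $\mathbf M_S$ be the matrix $(\mathbf V_S^{-1}+\mathbf Q_{SS})^{-1}$, padded with zeros to size $m\times m$. This is the posterior covariance in the oracle problem, so $\operatorname{tr}(\mathbf Q\mathbf M_S)=L(\mathbf C_S)$. Define

$$\boldsymbol\xi=\sum_S\mathbf M_S(\boldsymbol\zeta_S-\chi_S\mathbf A^T\boldsymbol\nu),\qquad \Phi=\sum_SP_S\operatorname{tr}(\mathbf Q\mathbf M_S)=E\{L(\mathbf C_S)\}. \tag{20}$$

By independence, $\boldsymbol\xi$ is square integrable.

*Correlation with the error.* Let $G$ be smooth with compact support, and let $i\in S$. Using (4) in the variable $s_i$, and then gaussian integration by parts, we get

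$$E\{G(\tilde{\mathbf x})\zeta_{S,i}\}=E\{\chi_S\,\mathbf a_i^T\nabla G(\tilde{\mathbf x})\}=E\{G(\tilde{\mathbf x})\chi_S\,\mathbf a_i^T\boldsymbol\nu\}.$$

The columns of $\mathbf M_S$ outside $S$ vanish, so $E\{\boldsymbol\xi\mid\tilde{\mathbf x}\}=\mathbf 0$.

By (5), $E\{s_j\zeta_{S,i}\}$ equals $P_S$ if $j=i\in S$, and zero otherwise. Hence $E\{\boldsymbol\xi\mathbf s^T\}=\sum_SP_S\mathbf M_S$. Every square integrable estimator therefore satisfies $E\{(\mathbf x-\hat{\mathbf x})^T\mathbf A\boldsymbol\xi\}=\Phi$, and the Cauchy–Schwarz inequality gives

$$\mathrm{MMSE}\ge\Phi^2/E\{\|\mathbf A\boldsymbol\xi\|^2\}. \tag{21}$$

*The second moment.* We expand $E\{\boldsymbol\xi\boldsymbol\xi^T\}$.

- Terms linear in $\boldsymbol\nu$ vanish.
- Terms quadratic in $\boldsymbol\nu$ give $\sum_SP_S\mathbf M_S\mathbf Q\mathbf M_S$.
- By (19), $E\{\zeta_{S,i}\zeta_{S',i}\}$ equals $P_S/V_i$ if $i\in S=S'$, and zero otherwise.

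The last two kinds of terms add up to $\sum_SP_S\mathbf M_S$. Thus

$$E\{\|\mathbf A\boldsymbol\xi\|^2\}=\Phi+X,$$

where $X$ collects the terms containing $E\{\zeta_{S,i}\zeta_{S',j}\}$ with $i\ne j$, $i\in S$ and $j\in S'$.

Put $b_i=E\{w_ih_i\}=\eta_i\pi_i/\sqrt{V_i}$. By (5), $E\{(1-w_i)h_i\}=-b_i$. The expectation $E\{\zeta_{S,i}\zeta_{S',j}\}$ vanishes unless $S$ and $S'$ agree outside $\{i,j\}$. In that case, put $U=S\cup\{j\}=S'\cup\{i\}$. The expectation is then $\pm b_ib_jP_U/(\pi_i\pi_j)$, with one sign change if $j\notin S$ and one if $i\notin S'$. Denoting the coordinate vectors by $\mathbf e_i$, we obtain

$$X=\sum_UP_U\sum_{\substack{i,j\in U\\ i\ne j}}\frac{b_ib_j}{\pi_i\pi_j}\operatorname{tr}\big[\mathbf Q(\mathbf M_U-\mathbf M_{U\setminus j})\mathbf e_i\mathbf e_j^T(\mathbf M_U-\mathbf M_{U\setminus i})\big]. \tag{22}$$

If $\eta=0$, then $X=0$ and the proof is complete.

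*Bounding the cross terms.* Fix $U$ and write $\mathbf M=\mathbf M_U$. The Schur complement formula gives

$$\mathbf M-\mathbf M_{U\setminus j}=\mathbf M\mathbf e_j\mathbf e_j^T\mathbf M/M_{jj}.$$

The trace in (22) is therefore $M_{ij}^2(\mathbf M\mathbf Q\mathbf M)_{ij}/(M_{ii}M_{jj})$.

On the coordinates in $U$, put $\boldsymbol\Pi=\mathbf V_U^{-1/2}\mathbf M\mathbf V_U^{-1/2}$ and $\boldsymbol\Delta=\boldsymbol\Pi-\boldsymbol\Pi^2$. The eigenvalues of $\boldsymbol\Pi$ lie in $(0,1]$, so $\boldsymbol\Delta$ is positive semidefinite. Moreover,

$$\mathbf M\mathbf Q\mathbf M=\mathbf V_U^{1/2}\boldsymbol\Delta\mathbf V_U^{1/2},\qquad \operatorname{tr}(\mathbf Q\mathbf M)=\sum_{i\in U}(1-\Pi_{ii}).$$

Using $|\Delta_{ij}|\le\sqrt{\Delta_{ii}\Delta_{jj}}$ and the arithmetic–geometric mean inequality, the inner sum in (22) is

$$\sum_{i\ne j}\eta_i\eta_j\frac{\Pi_{ij}^2\Delta_{ij}}{\Pi_{ii}\Pi_{jj}}\ \le\ \eta^2\sum_i\frac{\Delta_{ii}}{\Pi_{ii}^2}\sum_{j\ne i}\Pi_{ij}^2. \tag{23}$$

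The two nonnegative numbers $\Delta_{ii}$ and $\sum_{j\ne i}\Pi_{ij}^2$ have sum $\Pi_{ii}(1-\Pi_{ii})$. Their product is thus at most $\Pi_{ii}^2(1-\Pi_{ii})^2/4$, and (23) is at most

$$\frac{\eta^2}4\sum_i(1-\Pi_{ii})^2\le\frac{\eta^2}4\operatorname{tr}(\mathbf Q\mathbf M).$$

Hence $X\le\eta^2\Phi/4$, and (21) gives (11). ∎

## B Proof of Theorem 2 and Corollary 1

For a positive definite $\mathbf K$, put

$$\rho_i(\mathbf K)=(\mathbf a_i^T\mathbf K^{-1}\mathbf a_i)^{-1}=\min\{\mathbf u^T\mathbf K\mathbf u:\ \mathbf u^T\mathbf a_i=1\}.$$

The second form shows that $\rho_i$ is concave and nondecreasing in $\mathbf K$. For any $d_1,\dots,d_m\ge0$, the Sherman–Morrison formula gives

$$L\Big(\sum_id_i\mathbf a_i\mathbf a_i^T\Big)=\sigma^2\sum_i\frac{d_i}{d_i+\rho_i(\mathbf K_i)},\qquad \mathbf K_i=\sigma^2\mathbf I+\sum_{j\ne i}d_j\mathbf a_j\mathbf a_j^T. \tag{24}$$

With $d_i=v_i$, this is the formula for LMSE.

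Now take $d_i=V_i1_{\{i\in S\}}$. Then $d_i$ is independent of $\mathbf K_i$. By (5),

$$E\{d_j\}=\pi_jV_j=E\{w_j\}^2/E\{h_j^2\}\le v_j.$$

Concavity and monotonicity of $\rho_i$ give $E\{\rho_i(\mathbf K_i)\}\le1/\gamma_i$. Since $V_i/(V_i+\rho)$ is convex and decreasing in $\rho$, Jensen's inequality yields

$$E\{L(\mathbf C_S)\}\ \ge\ \sigma^2\sum_i\frac{\pi_iV_i}{V_i+1/\gamma_i}=\sigma^2\sum_i\frac{\gamma_iE\{w_i\}^2}{E\{h_i^2\}+\gamma_iE\{w_i^2\}}. \tag{25}$$

The $\gamma_i$ do not depend on the weights, so each term can be maximized separately. Its supremum is $\gamma_iB_{s_i}(\gamma_i)=\ell_ic_{s_i}(\gamma_i)$. For symmetric components we use even $w_i$ and odd $h_i$, so that $\eta=0$. In general, $\eta\le1$. Theorem 1 now gives Theorem 2, and (14) follows by taking $w_i=\tau_i$.

To see that $1/(1+D)$ is optimal, let $n=m=1$ and $\mathbf A=1$. Let $s$ be standard gaussian with probability $q=1/(1+D)$, and zero otherwise. Then $v=q$, and $\tau=1_{\{s\ne0\}}$ is a Stein kernel with $E\{\tau^2\}/v^2=1+D$. Hard thresholding at $\theta=\sigma^{3/4}$ has error at most

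$$q\sigma^2+E\{\nu^21_{\{|\nu|>\theta\}}\}+E\{s^21_{\{|s+\nu|\le\theta\}}\}.$$

As $\sigma\to0$, the second term is $o(\sigma^2)$ and the third is $O(\theta^3)=o(\sigma^2)$. Since $\mathrm{LMSE}\sim\sigma^2$, the error ratio is at most $q+o(1)$. ∎

## C Proof of Theorem 3

The two shape conditions imply that $f$ is continuously differentiable on $(0,\infty)$, and that $f'$ is positive and nondecreasing there, with at most linear growth. Thus $p$ has exponentially decaying tails. The kernel $\tau$ in (6) is even and locally Lipschitz, and it satisfies

$$(\tau p)'=-xp,\qquad \tau'=f'\tau-x,\qquad E\{\tau\}=2. \tag{26}$$

Both $\tau$ and $\tau'$ grow at most polynomially, so all boundary terms at infinity below vanish. Let $Z$ be a standard exponential variable. For the Laplace density, $\tau(s)$ is distributed as $1+Z$.

*Step 1. We have $\tau\ge1$, and*

$$E\{\Theta(\tau(s))\}\ge E\{\Theta(1+Z)\} \tag{27}$$

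*for every concave $\Theta$ on $[1,\infty)$ with a bounded continuous derivative.*

A change of variables gives

$$\tau(x)=\tfrac12\int_0^\infty\exp\big(f(x)-f(\sqrt{x^2+r})\big)\,dr.$$

Since $f(\sqrt r)$ is concave, $\tau$ is nondecreasing in $|x|$.

Let $H(x)=-\log P(|s|>x)$ for $x\ge0$. Then $1/H'(x)=\int_0^\infty e^{f(x)-f(x+u)}du$, which is nonincreasing because $f$ is convex. Hence $T=H^{-1}$ is concave and increasing, $T(0)=0$, and $|s|$ is distributed as $T(Z)$. Put

$$N(z)=E\{T(z+Z)\},\qquad \kappa(z)=\tau(T(z))=N(z)T'(z).$$

We have $N'=N-T$, and also $N'(z)=E\{T'(z+Z)\}\le T'(z)\le T(z)/z$. Together these give $(1+z)N'\le N$. Therefore $N(z)/(1+z)$ is nonincreasing, and so is $\kappa(z)/(1+z)$.

Since $E\{\kappa(Z)\}=2=E\{1+Z\}$, there is a $z_0\ge0$ such that $\kappa(z)\ge1+z$ for $z\le z_0$, and $\kappa(z)\le1+z$ for $z\ge z_0$. In particular, $\tau\ge\kappa(0)\ge1$. By concavity of $\Theta$ and equality of the means,

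$$E\{\Theta(1+Z)-\Theta(\kappa(Z))\}\le E\big\{[\Theta'(\kappa(Z))-\Theta'(\kappa(z_0))]\,[1+Z-\kappa(Z)]\big\}.$$

Because $\kappa$ is nondecreasing, the two brackets have opposite signs. This proves (27).

*Step 2. If $G\ge0$ has a bounded continuous derivative on $[1,\infty)$, then*

$$E\{G'(\tau)\tau'^2\}\le E\{G(\tau)\}. \tag{28}$$

By (26), $p\tau'=f'\cdot\tau p-xp$. Differentiating in the sense of measures, and using convexity of $f$, we get

$$d(p\tau')=\tau p\,df'-p\,dx\ \ge\ -p\,dx.$$

This identity is the one-dimensional form of one used for moment measures (Klartag, 2014; Fathi, 2019). Integration by parts gives $E\{G'(\tau)\tau'^2\}=-\int G(\tau)\,d(p\tau')$, and (28) follows.

*Step 3. Choice of the weight.* Put $\beta=1/(k+1)$ and

$$W(u)=\frac{1-\beta e^{-k(u-1)}}{t},\qquad w(x)=W(\tau(x)).$$

Writing $w=\tau g$, the weighted score is $h=-(wp)'/p=xg-\tau g'$. By (26), $E\{s^2g^2\}=E\{\tau(g^2+2sgg')\}$. Therefore

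$$E\{h^2\}=E\{\tau g^2\}+E\{\tau^2g'^2\}=E\Big\{\frac{W(\tau)^2}{\tau}\Big\}+E\Big\{\Big(W'(\tau)-\frac{W(\tau)}\tau\Big)^2\tau'^2\Big\}.$$

We apply (28) with $G(u)=\int_1^u(W'(r)-W(r)/r)^2dr$. Then (7) gives $B_s(t)\ge E\{\Theta(\tau)\}$, where

$$\Theta(u)=2W(u)-tW(u)^2-W(u)^2/u-G(u).$$

The derivative of $W^2/u+G$ is $W'^2$, and $W'(u)=\beta^2e^{-k(u-1)}$. Hence

$$\Theta'(u)=2W'(1-tW)-W'^2=(2k+1)\beta^4e^{-2k(u-1)},$$

so $\Theta$ is concave. Since $W(1)=\beta^2$, we have $\Theta(1)=2\beta^2-(t+1)\beta^4$. By (27),

$$B_s(t)\ge E\{\Theta(1+Z)\}=\Theta(1)+E\{\Theta'(1+Z)\}=2\beta^2-t\beta^4=\frac{k+2}{(k+1)^3}.$$

Multiplying by $(1+2t)/2$, and using $(k+2)(2k^2+2k+1)=2(k+1)^3-k$, gives the second form of (15).

*Step 4. Equality.* For the Laplace density, (27) is an equality. So is our use of (28), since $df'$ is concentrated at zero and $G(\tau(0))=0$. The weight of Step 3 thus has exactly the value in (15).

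Its weighted score is $h(x)=\operatorname{sign}(x)(1-e^{-k|x|})/t$, which satisfies $h'=1-tw$. For any other pair $(\tilde w,\tilde h)$, equation (4) with $F=h$ gives $E\{\tilde w\}=E\{\tilde hh\}+tE\{\tilde ww\}$. Hence

$$2E\{\tilde w\}-tE\{\tilde w^2\}-E\{\tilde h^2\}\le E\{h^2\}+tE\{w^2\},$$

with equality for $(\tilde w,\tilde h)=(w,h)$. So this weight attains the supremum in (7). ∎

## D Proof of the Attained Gain in Corollary 2

For orthogonal $\mathbf A$, the problem separates into scalar ones. Let $y=s+\nu$, where $s$ has density $e^{-|s|}/2$ and $\sigma=1$. The Wiener residual is $\epsilon=s-2y/3=y/3-\nu$, and $E\{\epsilon^2\}=2/3$.

Take $\phi=\sin(y/\sqrt2)$. The characteristic function of $y$ is $e^{-\omega^2/2}/(1+\omega^2)$. With $\mu=\frac{\sqrt2}{3}e^{-1/4}$, it gives

$$E\{\nu\phi\}=\mu,\qquad E\{y\phi\}=\tfrac73\mu,\qquad E\{\phi^2\}=\tfrac12-\tfrac16e^{-1}.$$

Thus $E\{\epsilon\phi\}=-2\mu/9$. Regressing $s$ on both $y$ and $\phi$ gives the relative gain

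$$\frac32\cdot\frac{E\{\epsilon\phi\}^2}{E\{\phi^2\}-E\{y\phi\}^2/3}=\frac{\frac4{243}e^{-1/2}}{\frac12-\frac16e^{-1}-\frac{98}{243}e^{-1/2}}=0.0514\ldots\qquad∎$$

## E Proof of Theorem 4

The density (17) has $P(|s|>x)=(1+x)^{-\alpha-2}$ and variance $v=2/(\alpha(\alpha+1))$. It suffices to show that $r(\alpha)\sim(\log v)/v$. We assume $\alpha<1$.

*Lower bound.* Put $b=\sqrt v-1$, and take

$$h(x)=x\,1_{\{|x|<b\}},\qquad w(x)=\frac{1_{\{|x|<b\}}}{p(x)}\int_{|x|}^bup(u)\,du.$$

This pair satisfies (4), and $E\{w\}=E\{h^2\}=v_b$, where $v_b=E\{s^21_{\{|s|<b\}}\}$. We have

$$v_b\ge2v^{-\alpha/2}\int_0^b\frac{x^2\,dx}{(1+x)^3}\ge v^{-\alpha/2}(\log v-4)=(1-o(1))\log v.$$

Also $w(x)\le(1+|x|)^2$, so

$$E\{w^2\}\le(\alpha+2)\int_0^b(1+x)\,dx\le2v.$$

By (9), $c(s)\ge\min(v_b/v,\ v_b^2/(2v))\ge(1-o(1))(\log v)/v$. Theorem 2 gives $r(\alpha)\ge c(s)$.

*Upper bound.* Take $\mathbf A$ orthogonal. For a fixed value of $s$, soft thresholding at $\lambda\sigma$ has mean-square error at most

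$$\sigma^2e^{-\lambda^2/2}+\min(s^2,K^2),\qquad K^2=\sigma^2(1+\lambda^2).$$

This is the standard bound of Donoho and Johnstone (1994). It holds because the error is at most $\sigma^2e^{-\lambda^2/2}$ at $s=0$, has derivative between $0$ and $2|s|$ as a function of $|s|$, and tends to $K^2$ at infinity.

Choose $\sigma^2=v\log v$ and $\lambda^2=2\log\sigma^2$. Averaging over $s$, the error per component is at most

$$1+\int_0^K\frac{2x\,dx}{(1+x)^{\alpha+2}}\le1+2\log(1+K)=(1+o(1))\log v.$$

The linear error per component is $v\sigma^2/(v+\sigma^2)=(1-o(1))v$. The ratio is therefore at most $(1+o(1))(\log v)/v$, which matches the lower bound. ∎
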